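# A Short Proof of Uniform Consistency for a Modified Kernel Estimator in Parametric ARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract:**
We give a short proof of the theorem of CRON (1995) on uniform kernel estimation of the conditional variance from $k\ge q$ lags of a strictly stationary ARCH(q) process. As there, the lag coefficients sum to less than one, the innovations have a bounded continuous density and a finite fourth moment, and the kernel has an integrable Fourier transform. Under Cron's additional smoothness conditions, and for bandwidths $\gamma_T=T^{-\mu}$ with $0<\mu<1/(2k)$, the error on his compact sets is $O_P(\gamma_T^2+\gamma_T^{-k}T^{-1/2})$. This gives the rate he states when $\mu\le 1/(2k+4)$. For every larger admissible $\mu$ we show that the stated rate is false.

JEL Classification Numbers: C14, C22
Keywords: ARCH(q) model, kernel estimation, ergodicity, uniform consistency.

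**Contents**

1. Introduction
2. The ARCH(q) Model
3. Estimation in ARCH Models
4. Consistency Results

Appendix A

# Chapter 1. Introduction

In the ARCH model of ENGLE (1982), the conditional variance is the regression function of the squared observation on its predecessors, so it can be estimated by kernel smoothing. Theorem 1 of CRON (1995) says that a suitably damped kernel estimator is uniformly consistent, and its second part states a rate.

Much of Cron's proof goes into measuring how fast the process forgets. Bounds on products of random matrices yield exponential $\nu$-stability. The summands of the estimator are then approximated by $\varphi$-mixing sequences, and the approximation lag is balanced against the bandwidth.

The present paper shows that no rate of forgetting is needed. We compare the numerator and the denominator of the estimator with $m\,p_T$ and $p_T$. Here $m$ is the target function and $p_T$ is the sample average of the conditional densities of the regressors. The resulting errors are uncorrelated beyond lag $k$, so one variance calculation controls them. The random function $p_T$ cancels in the ratio. It only has to stay away from zero, and the ergodic theorem ensures this.

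The ingredients have a history:

- Bounding a supremum by Fourier inversion of the kernel is due to PARZEN (1962) and, in regression, to BIERENS (1983), whom Cron follows.
- Centering at conditional expectations under ergodicity goes back to GYÖRFI (1981) and DELECROIX/ROSA (1996). LAÏB (2005) treats ergodic autoregressions with ARCH errors.
- Comparing a ratio of conditional expectations directly with the regression function is the "conditional bias" idea of LAÏB/LOUANI (2010).

Our contribution is to combine these devices so that each removes the laborious part of the other. Conditional centering makes it unnecessary to establish stability as in Cron, mixing rates as required by HANSEN (2008), or dependence coefficients as in ZHAO/WU (2008). Fourier inversion replaces the truncation, grid and exponential inequality of martingale proofs such as those in WANG/CHAN (2014) and ROSA/NOGUEIRA (2016). Beyond elementary calculus and probability, we use only Fourier inversion and Birkhoff's theorem for functions of an i.i.d. sequence.

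One point of the original statement has to be corrected. Its rate contains $\gamma_T^{k/2}\sqrt T$, whereas the variance bound behind it (Lemma 6 there) contains $\gamma_T^{k}$. The exponent $k/2$ is presumably a misprint. We prove the consistency assertion in full. We prove the rate assertion as printed for $\mu\le1/(2k+4)$, and with exponent $k$ for all $\mu<1/(2k)$. For each remaining $\mu$, a counterexample refutes the printed version.

Chapter 2 collects two facts about the model, and chapter 3 defines the estimator. Chapter 4 proves the theorem. The counterexample, which the proof does not use, is in the Appendix.

# Chapter 2. The ARCH(q) Model

## 2.1 Basic assumptions

Let $\{\epsilon_t\}_{t\in\mathbb Z}$ be i.i.d. with $E\epsilon_0=0$ and $E\epsilon_0^2=1$. Fix integers $k\ge q\ge1$ and coefficients $\alpha_0>0$, $\alpha_1,\dots,\alpha_q\ge0$. Put
$$m(u):=\alpha_0+\sum_{i=1}^q\alpha_iu_i^2,\qquad u\in\mathbb R^k .$$
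The model is
$$\eta_t=\epsilon_t\sqrt{h_t},\qquad h_t:=m(x_t),\qquad x_t:=(\eta_{t-1},\dots,\eta_{t-k}).\tag{2.1}$$
We use Cron's assumptions, with his numbering:

**(A.1)** $\sum_{i=1}^q\alpha_i<1$.

**(A.2)** *$\epsilon_0$ has a bounded continuous density $f_\epsilon$.*

**(A.3)** $E\epsilon_0^4<\infty$.

**(A.4)** *$f_\epsilon$ has two continuous derivatives.*

Throughout, $\|\cdot\|$ is the maximum norm, a *cube* is a set $\{\|u\|\le R\}$, and $\mathcal F_t$ is the completed $\sigma$-field generated by $\epsilon_s$, $s\le t$.

## 2.2 Aspects of solution theory

The first lemma is known (BOUGEROL/PICARD (1992)). We include a direct proof.

**Lemma 1**
*Under (A.1), every strictly stationary solution of 2.1 satisfies $h_t=H(\epsilon_{t-1},\epsilon_{t-2},\dots)$ a.s., with a measurable $H$ not depending on $t$. In particular, $x_t$ is $\mathcal F_{t-1}$-measurable and $\{x_t\}$ is ergodic.*

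**Proof:**
We have $h_s=\alpha_0+\sum_{i=1}^q\alpha_i\epsilon_{s-i}^2h_{s-i}$. Fix $t$ and $n\ge1$. Set $a_s=0$ and $b_s=1$ for $s\le t-n$, and for later $s$ set
$$a_s=\alpha_0+\sum_{i=1}^q\alpha_i\epsilon_{s-i}^2a_{s-i},\qquad b_s=\sum_{i=1}^q\alpha_i\epsilon_{s-i}^2b_{s-i}.$$
Induction on $s$ gives
$$0\le h_t-a_t\le b_t\max_{0\le j<q}h_{t-n-j}.$$
Since $b_s$ is independent of $\epsilon_s$, we have $Eb_s=\sum_{i=1}^q\alpha_iEb_{s-i}$ for $s>t-n$. Hence $Eb_t\le\rho^{n/q}$ for any $\rho$ with $\sum_{i=1}^q\alpha_i<\rho<1$. The law of the maximum does not depend on $n$, so $a_t\to h_t$ in probability as $n\to\infty$.

Now $a_t=H_n(\epsilon_{t-1},\epsilon_{t-2},\dots)$ with $H_n$ not depending on $t$. Take for $H$ the limit of an a.s. convergent subsequence of $H_n$. ■

Given $\mathcal F_{t-j-1}$, the variable $\eta_{t-j}$ therefore has density $\lambda f_\epsilon(\lambda\,\cdot)$ with $\lambda=m(x_{t-j})^{-1/2}$. For $u=(u_1,\dots,u_k)$ and $z=(u_{k+1},\dots,u_{2k})$ define
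$$p(u\mid z):=\prod_{j=1}^k\lambda_jf_\epsilon(\lambda_ju_j),\qquad\lambda_j:=m(u_{j+1},\dots,u_{j+k})^{-1/2}.$$
Successive conditioning shows that
$$p(\,\cdot\mid x_{t-k})\ \text{ is the conditional density of }x_t\text{ given }\mathcal F_{t-k-1}.\tag{2.2}$$
Thus $x_t$ has density $f(u):=E\,p(u\mid x_0)$, which is also how Cron obtains $f$. We work with the sample counterpart
$$p_T(u):=\frac1T\sum_{t=1}^Tp(u\mid x_{t-k}).$$

**Lemma 2**
*Consider a strictly stationary solution of 2.1 under (A.1) and (A.2). Statements (i) and (ii) hold uniformly in $T$ and in the sample.*

*(i) The functions $p_T$ are bounded on $\mathbb R^k$ and equicontinuous on every cube.*

*(ii) Under (A.4), their first and second derivatives are bounded on every cube.*

*(iii) The density $f$ is bounded and continuous, and almost surely $p_T\to f$ uniformly on every cube.*

**Proof:**
Write $\lambda_j=(c_j(z)+Q_j(u))^{-1/2}$, where $c_j(z)\ge\alpha_0$ and $Q_j\ge0$ is a quadratic form not depending on $z$. Then $p\le(\alpha_0^{-1/2}\sup f_\epsilon)^k$.

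The map $c\mapsto c^{-1/2}$ and its first two derivatives are bounded on $[\alpha_0,\infty)$. So for $u$ in a cube, $\lambda_j$, $\lambda_ju_j$ and their first two $u$-derivatives are bounded uniformly in $z$. In particular, $f_\epsilon$ is evaluated only on a fixed compact interval. There it is uniformly continuous and, under (A.4), has two bounded derivatives. This proves (i) and (ii) for the family $p(\cdot\mid z)$, and hence for its averages.

The bound and the modulus of continuity also pass to $f$. By Lemma 1 and Birkhoff's theorem, almost surely $p_T(u)\to f(u)$ for all $u\in\mathbb Q^k$. Equicontinuity makes the convergence uniform on cubes. ■

# Chapter 3. Estimation in ARCH Models

Let $y_t:=\eta_t^2=m(x_t)\epsilon_t^2$, so that $m$ is the regression function of $y_t$ on $x_t$. Since $y_t$ may have infinite variance, Cron damps it by the factor $\phi(x_t)$, where
$$\phi(u):=\min\{1,\,C^2/\|u\|^2\}$$
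and $C>0$ is fixed. For a kernel $K$ and a bandwidth $\gamma=\gamma_T>0$, write $K_\gamma(u):=\gamma^{-k}K(u/\gamma)$. The estimator is $\hat m_T:=\hat g_T/\hat f_T$, with $0/0:=0$, where
$$\hat g_T(x):=\frac1T\sum_{t=1}^T\phi(x_t)y_tK_\gamma(x-x_t),\qquad\hat f_T(x):=\frac1T\sum_{t=1}^TK_\gamma(x-x_t).$$

We treat both sums at once by writing
$$S_T(x):=\frac1T\sum_{t=1}^Tw_tK_\gamma(x-x_t),\qquad(w_t,r):=(\phi(x_t)y_t,\ \phi m)\ \text{ or }\ (1,1).$$
In both cases the function $r$ is continuous and bounded, since $\phi m\le\alpha_0+C^2$ under (A.1). It is a polynomial on $\{\|u\|\le C\}$. In the first case $w_t=r(x_t)\epsilon_t^2$. So in both cases Lemma 1 and (A.3) give
$$w_t\text{ is }\mathcal F_t\text{-measurable},\qquad E(w_t\mid\mathcal F_{t-1})=r(x_t),\qquad Ew_t^2=Ew_0^2<\infty.\tag{3.1}$$

# Chapter 4. Consistency Results

## 4.1 Basic assumptions

We need three conditions on the kernel:

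**(K.1)** *$K$ is a bounded continuous probability density on $\mathbb R^k$ with $K(-u)=K(u)$.*

**(K.3′)** *$\beta(v):=\int e^{iv'u}K(u)\,du$ is absolutely integrable.*

**(K.4)** $\int\|u\|^2K(u)\,du<\infty$.

Cron's condition (K.3) consists of (K.3′) and $\int\|v\||\beta(v)|\,dv<\infty$. His conditions (K.2) and (K.5) require $\|u\|^kK(u)$ and $\|u\|^{k+2}K(u)$ to vanish at infinity. We do not use these three further requirements.

**Working Hypothesis**
*The data come from a strictly stationary solution of 2.1, and (A.1)–(A.3) hold.*

For $0\le\kappa<C$ let $M(C,\kappa):=\{\|u\|\le C-\kappa\}$.

## 4.2 Uniform consistency

Two lemmata show that $S_T$ is close to $G_T:=r\,p_T$. The first compares $S_T$ with the convolution $K_\gamma*G_T$, and the second removes the smoothing.

**Lemma 3**
*Under the Working Hypothesis, (K.1) and (K.3′),*
$$E\sup_{x\in\mathbb R^k}|S_T(x)-K_\gamma*G_T(x)|=O(\gamma^{-k}T^{-1/2}).$$

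**Proof:**
For $v\in\mathbb R^k$ put
$$Z_t(v):=w_te^{iv'x_t}-\int e^{iv'u}r(u)\,p(u\mid x_{t-k})\,du .$$
By 3.1 and 2.2, the integral equals $E(w_te^{iv'x_t}\mid\mathcal F_{t-k-1})$. Hence $E|Z_t(v)|^2\le Ew_0^2$. Moreover, $Z_t(v)$ is orthogonal to $Z_s(v)$ for $s<t-k$, because $Z_s(v)$ is then $\mathcal F_{t-k-1}$-measurable. The average $\bar Z(v):=T^{-1}\sum_{t=1}^TZ_t(v)$ therefore satisfies
$$E|\bar Z(v)|^2\le(2k+1)\,Ew_0^2/T\qquad\text{for all }v.$$

Fourier inversion gives $K_\gamma(x-u)=(2\pi)^{-k}\int e^{-iv'x}e^{iv'u}\beta(\gamma v)\,dv$. By Fubini's theorem,
$$S_T(x)-K_\gamma*G_T(x)=(2\pi)^{-k}\int e^{-iv'x}\,\bar Z(v)\,\beta(\gamma v)\,dv .$$
The expected supremum is thus at most
$$(2\pi)^{-k}\int E|\bar Z(v)|\,|\beta(\gamma v)|\,dv\le(2\pi\gamma)^{-k}\sqrt{\frac{(2k+1)Ew_0^2}{T}}\int|\beta(v)|\,dv .\qquad■$$

**Lemma 4**
*Assume the Working Hypothesis and (K.1), and let $\gamma\to0$. Uniformly in $T$ and in the sample:*

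*(i) $\sup_{M(C,0)}|K_\gamma*G_T-G_T|\to0$.*

*(ii) Under (A.4) and (K.4), $\sup_{M(C,\kappa)}|K_\gamma*G_T-G_T|=O(\gamma^2)$ for $0<\kappa<C$.*

**Proof:**
Let $\omega(a)$ be the supremum of $|G_T(x+z)+G_T(x-z)-2G_T(x)|$ over $x\in M(C,\kappa)$, $\|z\|\le a$, all $T$ and all samples. As $K$ is a symmetric density,
$$\sup_{M(C,\kappa)}|K_\gamma*G_T-G_T|\le\frac12\int\omega(\gamma\|u\|)K(u)\,du .$$

(i) By Lemma 2 (i) and the properties of $r$, the function $\omega$ is bounded and $\omega(a)\to0$ as $a\to0$. Apply dominated convergence.

(ii) For $a\le\kappa/2$, the segment from $x-z$ to $x+z$ lies inside the cube on which $r$ is a polynomial. Taylor's formula and Lemma 2 (ii) give $\omega(a)\le La^2$ for a constant $L$. Since $\omega$ is bounded, this holds for all $a$ after enlarging $L$. Now use (K.4). ■

For $\delta>0$ define
$$D:=\{f\ge\delta\}\cap M(C,\kappa),\qquad\Delta_T(\kappa):=\sup_{x\in D}|\hat m_T(x)-m(x)|,$$
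with $\sup\emptyset:=0$.

**Theorem 1 (Uniform Consistency)**
*Assume the Working Hypothesis, (K.1) and (K.3′). Let $\gamma_T\to0$ and $\gamma_T^k\sqrt T\to\infty$, as is the case for $\gamma_T=T^{-\mu}$ with $0<\mu<1/(2k)$. Let $\delta>0$ and $C>0$.*

*(i) $\Delta_T(0)\to0$ in probability.*

*(ii) If (A.4) and (K.4) also hold, then for $0<\kappa<C$*
$$\Delta_T(\kappa)=O_P\big(\gamma_T^2+\gamma_T^{-k}T^{-1/2}\big).$$
*In particular, $\zeta_T\Delta_T(\kappa)\to0$ in probability whenever $\zeta_T=o(\min(\gamma_T^{-2},\gamma_T^k\sqrt T))$.*

**Proof:**
Take $\kappa=0$ in case (i), and put
$$R_T:=\sup_{M(C,\kappa)}\big(|\hat g_T-m\,p_T|+|\hat f_T-p_T|\big).$$
Since $\phi=1$ on $M(C,\kappa)$, Lemmata 3 and 4 give $R_T=o_P(1)$ in case (i) and $R_T=O_P(\gamma_T^2+\gamma_T^{-k}T^{-1/2})$ in case (ii).

Together with Lemma 2 (iii), this yields $\sup_D|\hat f_T-f|\to0$ in probability. Hence $\hat f_T\ge\delta/2$ on $D$ with probability tending to one. On that event, everywhere on $D$,
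$$|\hat m_T-m|=\frac{|(\hat g_T-m\,p_T)-m\,(\hat f_T-p_T)|}{\hat f_T}\le\frac2\delta\,(1+\alpha_0+C^2)\,R_T .\qquad■$$

## 4.3 Comparison with the original statement

Part (i) contains part (i) of Cron's theorem. His part (ii), for $\gamma_T=T^{-\mu}$, asserts that $\zeta_T\Delta_T(\kappa)\to0$ in probability if
$$\zeta_T=o(\min(\gamma_T^{-2},\xi_T)),\qquad\xi_T=o(\gamma_T^{k/2}\sqrt T).\tag{4.1}$$
With $k$ in place of $k/2$, this follows from Theorem 1 for every $\mu\in(0,1/(2k))$. For 4.1 as printed there are two cases.

**The case $\mu\le1/(2k+4)$.** Here $\gamma_T^{-k}T^{-1/2}\le\gamma_T^2$. So $\Delta_T(\kappa)=O_P(\gamma_T^2)$, and the printed assertion follows.

**The case $1/(2k+4)<\mu<1/(2k)$.** Choose $\theta$ with
$$0<\theta<\min\{\mu k/2,\ \mu(k+2)-1/2\}.$$
Then $\zeta_T=T^\theta\gamma_T^k\sqrt T$ and $\xi_T=\gamma_T^{k/2}\sqrt T/\log T$ satisfy 4.1. Proposition 1 in the Appendix shows that the printed assertion fails for this choice.

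Theorem 1 thus gives the printed assertion for exactly those $\mu$ for which it is true under Cron's hypotheses.

# Appendix A

Under (A.3), a single large innovation can shift the estimator by nearly $\gamma_T^{-k}T^{-1/2}$. As a result, this term of Theorem 1 cannot be improved by any power of $T$.

**Proposition 1**
*Let $k\ge1$, $\theta>0$ and $\gamma_T=T^{-\mu}$ with $0<\mu<1/(2k)$. There are a strictly stationary model satisfying (A.1)–(A.4), a kernel satisfying all of Cron's conditions (K.1)–(K.5), and constants $\delta\in(0,\sup f]$ and $0<\kappa<C$, such that $T^\theta\gamma_T^k\sqrt T\,\Delta_T(\kappa)$ does not tend to zero in probability.*

**Proof:**

*Step 1: the model.*
Take $q=1$, $\alpha_0=1$ and $\alpha_1=0$, so that $\eta_t=\epsilon_t$ and $m\equiv1$. Choose $\nu>4$ with $\theta+2/\nu\ge1/2$. Let $\epsilon_0$ have Student's distribution with $\nu$ degrees of freedom, scaled to variance one. Then (A.1)–(A.4) hold, and $P(|\epsilon_0|>b)\sim cb^{-\nu}$ as $b\to\infty$, for some $c>0$.

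Let $K$ be a symmetric $C^\infty$ density supported in $\{\|u\|\le1\}$ with $K(0)>0$. Its Fourier transform decreases rapidly, so (K.1)–(K.5) hold. Take $C=2$, $\kappa=1$ and $\delta=\min_{\|u\|\le1}f(u)>0$. Then $D=\{\|u\|\le1\}$.

*Step 2: a large innovation occurs.*
Put $b:=T^{1/\nu}$, with $T$ so large that $b>2$. Let $\tau$ be the first $t\ge1$ at which the event $\{\|x_t\|\le1,\ |\epsilon_t|>b\}$ occurs. For $t$ running through the multiples of $k+1$, these events are independent, and their common probability is asymptotic to $c'/T$ with $c'>0$. Hence $\tau<\infty$ a.s. and $\liminf_TP(\tau\le T)>0$.

The proof of Theorem 1 showed that $\sup_D|\hat f_T-f|\to0$ in probability. With $L:=1+\sup f$, the event
$$B:=\{\tau\le T,\ \hat f_T(x_\tau)\le L\}$$
therefore also satisfies $\liminf_TP(B)>0$.

*Step 3: its effect is not cancelled.*
Let $\mathcal G$ be generated by $\tau$ and the variables $\epsilon_s1_{\{s\ne\tau\}}$, $s\in\mathbb Z$. The event $\{\tau=t\}$ is the intersection of $\{|\epsilon_t|>b\}$ with an event in $\mathcal F_{t-1}$. So, given $\mathcal G$, the variable $\epsilon_\tau$ has the law of $\epsilon_0$ conditioned on $|\epsilon_0|>b$.

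The regressors containing $\epsilon_\tau$ are $x_{\tau+1},\dots,x_{\tau+k}$. Their distance from $x_\tau$ exceeds $1\ge\gamma_T$, so they receive zero kernel weight at $x_\tau$. Consequently $B\in\mathcal G$, and on $B$
$$\hat m_T(x_\tau)-1=U+V\,\frac{\epsilon_\tau^2}{b^2},\qquad V:=\frac{K(0)\,b^2}{T\gamma_T^k\hat f_T(x_\tau)}\ge\frac{K(0)\,T^{2/\nu}}{L\,T\gamma_T^k},$$
where $U$ and $V$ are $\mathcal G$-measurable.

The set $\{y:|U+Vy|<V/2\}$ is an interval of length one, so it misses $(1,2]$ or $(3,\infty)$. The conditional probabilities that $\epsilon_\tau^2/b^2$ lies in these two sets are nonrandom. They tend to $1-2^{-\nu/2}>0$ and $3^{-\nu/2}>0$, respectively.

Hence, with probability bounded away from zero for large $T$, the event $B$ occurs and $\Delta_T(\kappa)\ge V/2$. In that case
$$T^\theta\gamma_T^k\sqrt T\,\Delta_T(\kappa)\ge\frac{K(0)}{2L}\,T^{\theta+2/\nu-1/2}\ge\frac{K(0)}{2L}.\qquad■$$
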